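# A short convergence proof for scaled cuts in multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scaled-cut decomposition algorithm of Romeijnders and van der Laan for multistage stochastic mixed-integer programs with a finite scenario tree, bounded decision sets, and relatively complete recourse. Their main theorem says that the first-stage lower bounds of this algorithm tend uniformly to the convex envelope of the first-stage expected cost to-go function. We give a short, self-contained proof of this theorem, for any order of updates that visits every node infinitely often. The proof is an induction over the scenario tree in which a quadratic perturbation selects one point and one explicit scaled cut removes it. It needs neither the two-stage convergence theorem nor an error analysis of inexact scaled cuts.

## 1 Introduction

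We consider a multistage stochastic mixed-integer program (SMIP) on a finite scenario tree with node set $\mathcal N$, root $1$, and set of leaves $\mathcal L$. The children of node $n$ form the set $C(n)$, and $q_{nm}\ge 0$ is the probability of passing from $n$ to $m\in C(n)$, so that $\sum_{m\in C(n)}q_{nm}=1$ for $n\notin\mathcal L$. After a decision $x_n\in X_n$, the decisions available at a child $m$ are

$$\mathcal X_m(x_n)=\{x_m\in X_m: T_mx_n+W_mx_m=h_m\}.$$

The value functions and expected cost to-go functions are given, for $x_n\in X_n$, by

$$v_m(x_n)=\min_{x_m\in\mathcal X_m(x_n)}\big\{c_m^\top x_m+Q_m(x_m)\big\},\qquad Q_n(x_n)=\sum_{m\in C(n)}q_{nm}v_m(x_n),\tag{1}$$

with $Q_n\equiv 0$ at the leaves. The problem is to minimize $c_1^\top x_1+Q_1(x_1)$ over the feasible first-stage decisions.

Integer variables can make $Q_1$ non-convex and discontinuous. A Benders method with affine cuts can therefore recover at most the convex envelope of $Q_1$. Van der Laan and Romeijnders [10] introduce *scaled cuts* and show that they reach this envelope in the limit for two-stage problems. Romeijnders and van der Laan [7, Theorem 11] extend the result to any number of stages, by letting the lower bound at each node depend on the decisions and cost estimates of its ancestors.

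The proof in [7] has several layers. It takes from [10] the two-stage convergence theorem and the nonexpansiveness of the scaled cut closure, both for lower semi-continuous (l.s.c.) value functions. It then defines $\delta$-exact closures, bounds the accumulation of their errors, and relates the error at a node to the errors at its children. Finally, it builds a nested schedule of updates and compares the actual run with this schedule.

In this paper we show that none of these layers is needed. The algorithm produces a decreasing sequence of compact sets at each node, and we argue directly on their intersections. Our contributions are the following.

- We prove Theorem 11 of [7] in full, without using any result of [7] or [10]. The two-stage case is covered by the same argument. Beyond elementary compactness, the only tool is the Minkowski–Weyl theorem.
- We show that one explicit type of scaled cut, in which all children share the same slope and scaling coefficient, yields both monotonicity and convergence.
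- We avoid having to show that the closure operation preserves polyhedrality.

Several of the underlying ideas are known. Scaled cuts, their extended spaces, and the arguments for their validity and monotonicity in Lemma 2 come from [7, 10]. The principle that convexification is exact at extreme points is used by Sherali and Zhu [9] and by Zou et al. [11], and its application to the epigraph of the current lower bound is again due to [7, 10]. Limits of repeated cutting plane closures in deterministic problems are studied by Owen and Mehrotra [5] and Averkov [2]. Our quadratic perturbation is a version of the classical farthest-point argument for Straszewicz's theorem on exposed points; see [6, Theorem 18.6]. What we add is the induction in Proposition 1, which applies these ideas to all stages without tracking errors. For methods that use non-convex cuts instead, see [1, 3, 4], and for a survey, see [8].

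Section 2 defines the algorithm and records its basic properties. Section 3 explains the argument and states the convergence theorem, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{conv}(X)$ for the convex hull of $X$. The convex envelope $\operatorname{co}_X(Q)$ of $Q:X\to\mathbb R$ is the function on $\operatorname{conv}(X)$ obtained as the supremum of all affine functions that lie below $Q$ on $X$.

We work under the assumptions of [7], except that the data need not be rational.

(i) Each $X_n$ is a nonempty bounded mixed-integer polyhedral set, and hence a finite union of polytopes.

(ii) Recourse is relatively complete: $\mathcal X_m(x_n)\ne\emptyset$ for all $n\in\mathcal N$, $m\in C(n)$, and $x_n\in X_n$.

The functions in (1) are then bounded, and we fix constants $U_n$ with $Q_n\le U_n$ on $X_n$. We will use compactness in the following form.

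**(C)** If a decreasing sequence of compact sets has empty intersection, then its members are empty from some index onward.

## 2 Preliminaries

### 2.1 Value functions

We need two standard properties of the model.

**Lemma 1.** *Under assumptions (i) and (ii),*

*(i) the functions $Q_n$ and $v_m$, $m\in C(n)$, are l.s.c. on $X_n$ for every $n\in\mathcal N$, and*

*(ii) $\operatorname{co}_{X_1}(Q_1)$ is the maximum of finitely many affine functions on $\operatorname{conv}(X_1)$.*

### 2.2 Scaled cuts in extended spaces

Each node $n$ has a scalar variable $\theta_n$ that estimates $Q_n(x_n)$. We define the extended states by $z_1:=x_1$ and $z_m:=(z_n,\theta_n,x_m)$ for $m\in C(n)$. Thus $x_n$ is always the last block of $z_n$. The algorithm maintains one lower bound $\varphi_n(z_n)$ per node.

**Definition 1.** *Let $\varphi=\{\varphi_n\}_{n\in\mathcal N}$, where each $\varphi_n$ is the pointwise supremum, possibly $+\infty$, of a nonempty family of affine functions of $z_n$. Starting from $\Theta_1(\varphi):=X_1$, define*

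$$\hat\Theta_n(\varphi):=\{(z_n,\theta_n): z_n\in\Theta_n(\varphi),\ \varphi_n(z_n)\le\theta_n\le U_n\},\tag{2}$$

$$\Theta_m(\varphi):=\{(z_n,\theta_n,x_m):(z_n,\theta_n)\in\hat\Theta_n(\varphi),\ x_m\in\mathcal X_m(x_n)\},\qquad m\in C(n).\tag{3}$$

*We call such a $\varphi$* valid *if $\varphi_n(z_n)\le Q_n(x_n)$ for all $n\in\mathcal N$ and $z_n\in\Theta_n(\varphi)$.*

**Definition 2.** *Let $\varphi$ be valid and $n\in\mathcal N$. For $m\in C(n)$, let $\Pi_m(\varphi)$ be the set of all $(\alpha_m,\beta_m,\tau_m)$ with $\tau_m\ge0$ and*

$$c_m^\top x_m+\varphi_m(z_m)\ge\alpha_m-\beta_m^\top z_n-\tau_m\theta_n\qquad\forall\, z_m=(z_n,\theta_n,x_m)\in\Theta_m(\varphi).\tag{4}$$

*The* scaled cut closure *$\varphi^+=SCC_n(\varphi)$ has $\varphi_j^+:=\varphi_j$ for $j\ne n$, and*

$$\varphi_n^+(z_n):=\sup\left\{\frac{\sum_{m\in C(n)}q_{nm}(\alpha_m-\beta_m^\top z_n)}{1+\sum_{m\in C(n)}q_{nm}\tau_m}:\ (\alpha_m,\beta_m,\tau_m)\in\Pi_m(\varphi)\ \ \forall\, m\in C(n)\right\}.\tag{5}$$

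*The affine functions in (5) are the* scaled cuts. *At a leaf the sums are empty, and $\varphi_n^+\equiv0$.*

**Remark 1.** This is the operator of [7, Definition 12 and Remark 4]. There, $z_n$ is written $(x_{[n]},\theta_{[a(n)]})$, and our two sets are written $\Theta_{[n]}(\varphi_{[a(n)]})$ and $\hat\Theta_{[n]}(\varphi_{[n]})$. Condition (4) is inequality (27) of [7] with the minimum over $x_m$ written out, and $\tau_m\ge0$ is the sign restriction of [7, Definition 6 and Section 5.1].

In [7], a *feasible* set of outer approximations consists of functions on $\operatorname{conv}(\Theta_n(\varphi))$ that are maxima of finitely many affine functions and lie below $Q_n$ on $\Theta_n(\varphi)$. Extending them by the same formulas gives a valid $\varphi$. The choice of extension is immaterial, since (2)–(4) use each $\varphi_n$ only on $\Theta_n(\varphi)$.

We will construct only one type of scaled cut. Let $n\notin\mathcal L$, let $g$ be an affine function of $z_n$, and let $\tau\ge0$. Suppose that the numbers $\gamma_m$ satisfy

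$$c_m^\top x_m+\varphi_m(z_m)\ge\gamma_m-\tau\big(\theta_n-g(z_n)\big)\qquad\forall\, m\in C(n),\ z_m\in\Theta_m(\varphi).\tag{6}$$

This is (4) with $\tau_m=\tau$ and $\alpha_m-\beta_m^\top z_n=\gamma_m+\tau g(z_n)$. Hence (5) gives

$$\varphi_n^+(z_n)\ge\frac{\sum_{m\in C(n)}q_{nm}\gamma_m+\tau g(z_n)}{1+\tau}\qquad\forall\, z_n.\tag{7}$$

The next lemma shows that the closure can be iterated, and that the lower bounds rise while the extended spaces shrink.

**Lemma 2.** *Let $\varphi$ be valid, $n\in\mathcal N$, and $\varphi^+=SCC_n(\varphi)$. Then:*

*(i) The sets $\Theta_j(\varphi)$ and $\hat\Theta_j(\varphi)$ are compact for all $j\in\mathcal N$.*

*(ii) If $g$ is affine and $g\le\varphi_n$ on $\Theta_n(\varphi)$, then $g\le\varphi_n^+$ on $\operatorname{conv}(\Theta_n(\varphi))$. In particular, $\varphi_n\le\varphi_n^+$ on $\operatorname{conv}(\Theta_n(\varphi))$.*

*(iii) $\Theta_j(\varphi^+)\subseteq\Theta_j(\varphi)$ and $\hat\Theta_j(\varphi^+)\subseteq\hat\Theta_j(\varphi)$ for all $j\in\mathcal N$, and $\varphi^+$ is valid.*

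## 3 Convergence of the scaled-cut decomposition algorithm

Given a valid $\varphi^0$ and a sequence of nodes $\{n_k\}_{k\in\mathbb N}$, the algorithm computes $\varphi^k:=SCC_{n_k}(\varphi^{k-1})$. By Lemma 2, every $\varphi^k$ is valid, and the sets $\hat\Theta_n(\varphi^k)$ decrease to the compact set

$$K_n:=\bigcap_{k\ge0}\hat\Theta_n(\varphi^k).$$

It consists of the points that the algorithm never cuts off.

### 3.1 The intuition behind the proof

Let $\ell$ be an affine function strictly below $Q_n$, and suppose that $K_n$ contains a point with $\theta_n\le\ell(z_n)$. We seek a contradiction by cutting off some point $(\bar z_n,\bar\theta_n)\in K_n$ with $\bar\theta_n<Q_n(\bar x_n)$.

Suppose that an affine inequality $\theta_n\ge g(z_n)$ holds on $K_n$, is tight at this point, and is strict whenever $x_n\ne\bar x_n$. Then $\tau(\theta_n-g(z_n))$ is an affine penalty for deviating from $\bar x_n$. If $\tau$ is large and the children's bounds are good enough, we can take $\gamma_m$ in (6) close to $v_m(\bar x_n)$. At $\bar z_n$, the cut (7) is then a weighted average of $\bar\theta_n$ and a number close to $Q_n(\bar x_n)$, so it exceeds $\bar\theta_n$. The size of the improvement does not matter, because a point of $K_n$ cannot be cut off at all.

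Two observations complete the argument. First, (6) asks only that each $\varphi_m$ dominate one fixed affine function. This is our original question, one stage later, so induction applies. Second, a suitable point and function $g$ are found by minimizing $\theta_n-\ell(z_n)-\epsilon\|x_n\|^2$ over $K_n$. The following example shows the purpose of the quadratic term.

**Example 1.** Let $X_1=\{0,1,2\}$, and let the root have two equally likely leaves with value functions $v_2(x)=2(x\bmod 2)$ and $v_3(x)=2|x-1|$. Then $Q_1\equiv1$. Take all $\varphi_n\equiv0$ and $\ell\equiv1/2$. The point $(x,\theta)=(1,0)$ minimizes $\theta-\ell(x)$ over $\hat\Theta_1(\varphi)$. No scaled cut for this $\varphi$ removes it, since all affine lower bounds of $v_2$ and $v_3$ are nonpositive at $x=1$.

Minimizing $\theta-\ell(x)-x^2/16$ selects $(2,0)$ instead. Condition (6) holds with $g(x)=(x-2)/4$, $\gamma_2=-1/2$, $\gamma_3=3/2$, and $\tau=8$, and (7) gives $\varphi_1^+(2)\ge1/18>0$.

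### 3.2 The convergence theorem

The following proposition makes the argument precise.

**Proposition 1.** *Let $\varphi^0$ be valid, and let every node occur infinitely often in $\{n_k\}_{k\in\mathbb N}$. Let $n\in\mathcal N$, and let $\ell$ be an affine function with $\ell(z_n)<Q_n(x_n)$ for all $(z_n,\theta_n)\in K_n$. Then $\ell<\varphi_n^k$ on $\Theta_n(\varphi^k)$ for all sufficiently large $k$.*

Applying it at the root, to slightly lowered copies of the affine pieces of the convex envelope, gives the main theorem.

**Theorem 1.** *Consider a multistage SMIP satisfying assumptions (i) and (ii). Let $\varphi^0$ be valid, let every node occur infinitely often in $\{n_k\}_{k\in\mathbb N}$, and let $\varphi^k:=SCC_{n_k}(\varphi^{k-1})$ for $k\in\mathbb N$. Then $\varphi_1^k$ converges to $\operatorname{co}_{X_1}(Q_1)$ uniformly on $\operatorname{conv}(X_1)$.*

**Remark 2.** Theorem 11 of [7] has the same conclusion, for feasible $\varphi^0$ and for sequences that visit every node with bounded gaps. Such sequences visit every node infinitely often, which is also the property that the proof in [7] exploits. By Remark 1, Theorem 1 therefore contains that theorem.

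## 4 Conclusion and discussion

For bounded multistage SMIPs with relatively complete recourse, the convergence of scaled cuts follows from one statement: at every node, each strict affine lower bound of the expected cost to-go function is eventually dominated. To prove it at a node, we need it for just one affine function at each child. This is why no uniform accuracy at later stages is required, and why errors need not be propagated through the tree.

Like the theorem in [7], our result concerns the full closure operation and gives no rate of convergence. The cut in our proof depends on the limit set $K_n$, so it is not a separation routine. It would be interesting to know whether applying the quadratic selection rule to the current sets $\hat\Theta_n(\varphi^k)$ leads to an effective method that adds one cut at a time.

## Appendix

**Proof of Lemma 1.** Let $f$ be $Q_n$, or $v_m$ with $m\in C(n)$. Expanding the recursion (1) gives $f(x)=\min\{d^\top y:(x,y)\in F\}$ for $x\in X_n$. Here $y$ collects the subsequent decisions, $d$ collects their costs weighted by conditional probabilities, and $F$ is defined by $x\in X_n$ and the constraints on $y$. By assumption (i), $F$ is a finite union of polytopes, and hence so is $G:=\{(x,d^\top y):(x,y)\in F\}$. With $R:=\{0\}\times\mathbb R_+$, the epigraph of $f$ is $G+R$. This set is closed because $G$ is compact, which proves (i).

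Now let $f=Q_1$. By the Minkowski–Weyl theorem, the sum of a polytope and a finitely generated cone is a polyhedron [6, Theorem 19.1]. Thus $\operatorname{conv}(G)+R$ is the epigraph of a function $\psi:\operatorname{conv}(X_1)\to\mathbb R$ that is a maximum of finitely many affine functions. An affine function lies below $Q_1$ on $X_1$ exactly when its epigraph contains $G$, that is, exactly when it lies below $\psi$. Hence $\operatorname{co}_{X_1}(Q_1)=\psi$. $\square$

**Proof of Lemma 2.** (i) As a supremum of affine functions, each $\varphi_j$ is l.s.c. and bounded below on bounded sets. Since every $X_j$ is compact, the claim follows from (2) and (3) by induction from the root.

(ii) If $n\in\mathcal L$, then $g\le0=\varphi_n^+$ on $\Theta_n(\varphi)$, and hence on its convex hull. Otherwise, let $\gamma_m\in\mathbb R$ be a lower bound of $c_m^\top x_m+\varphi_m(z_m)$ on $\Theta_m(\varphi)$ for each $m\in C(n)$. On this set $\theta_n\ge\varphi_n(z_n)\ge g(z_n)$, so (6) holds for every $\tau\ge0$. Letting $\tau\to\infty$ in (7) gives $\varphi_n^+\ge g$.

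Applying this to the affine functions whose supremum is $\varphi_n$ proves the second claim. It also shows that the family in (5) is nonempty.

(iii) Only $\varphi_n$ changes, and by (ii) it does not decrease on $\Theta_n(\varphi)$. The inclusions thus follow from (2) and (3), and validity is preserved at every node $j\ne n$.

At node $n$, take $z_n\in\Theta_n(\varphi)$ and set $\theta_n:=Q_n(x_n)$, so that $(z_n,\theta_n)\in\hat\Theta_n(\varphi)$. Let $(\alpha_m,\beta_m,\tau_m)\in\Pi_m(\varphi)$ for $m\in C(n)$. Using $\varphi_m\le Q_m$ in (4) and minimizing over $x_m\in\mathcal X_m(x_n)$ gives

$$v_m(x_n)+\tau_mQ_n(x_n)\ge\alpha_m-\beta_m^\top z_n.$$

Summing with weights $q_{nm}$ and dividing by $1+\sum_mq_{nm}\tau_m$ shows that every scaled cut is at most $Q_n(x_n)$ at $z_n$. Hence $\varphi_n^+(z_n)\le Q_n(x_n)$. $\square$

**Proof of Proposition 1.** We use induction from the leaves to the root, and abbreviate $z_n,\theta_n,x_n$ to $z,\theta,x$. It suffices to show that

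$$\theta>\ell(z)\qquad\forall\,(z,\theta)\in K_n.\tag{8}$$

Indeed, by (C) the set $\{(z,\theta)\in\hat\Theta_n(\varphi^k):\theta\le\ell(z)\}$ is then empty for all large $k$. This gives the claim, since validity implies $(z,\varphi_n^k(z))\in\hat\Theta_n(\varphi^k)$ for every $z\in\Theta_n(\varphi^k)$.

If $n$ is a leaf, then $\varphi_n^k\equiv0$ after its first visit, so $\theta\ge0=Q_n(x)>\ell(z)$ on $K_n$. Now let $n\notin\mathcal L$, assume that the proposition holds at its children, and suppose that (8) fails.

*Step 1: select a point.* The function $Q_n(x)-\ell(z)$ is l.s.c. and positive on the compact set $K_n$. Hence there is an $\epsilon>0$ with $\ell(z)+\epsilon\|x\|^2<Q_n(x)$ on $K_n$. Let $(\bar z,\bar\theta)$ minimize $\theta-\ell(z)-\epsilon\|x\|^2$ over $K_n$, and let $\bar x$ be the last block of $\bar z$. The minimum is nonpositive because (8) fails, so $\bar\theta<Q_n(\bar x)$. Define the affine function

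$$g(z):=\bar\theta+\ell(z)-\ell(\bar z)+2\epsilon\,\bar x^\top(x-\bar x).$$

Then $g(\bar z)=\bar\theta$, and the minimality of $(\bar z,\bar\theta)$ reads

$$\theta-g(z)\ge\epsilon\|x-\bar x\|^2\qquad\forall\,(z,\theta)\in K_n.\tag{9}$$

*Step 2: choose the coefficients.* Since $\bar\theta<Q_n(\bar x)$, we can choose $\gamma_m<v_m(\bar x)$, $m\in C(n)$, with $\sum_mq_{nm}\gamma_m>\bar\theta$. For each $m\in C(n)$, the sets

$$\big\{(z,\theta)\in K_n: v_m(x)+\tau(\theta-g(z))\le\gamma_m\big\},\qquad\tau=1,2,\dots,$$

are compact by Lemma 1 (i) and decreasing by (9). A point in all of them would satisfy $\theta=g(z)$, hence $x=\bar x$ by (9), and hence $v_m(\bar x)\le\gamma_m$, which is false. By (C), and since $C(n)$ is finite, we can fix one $\tau$ such that

$$v_m(x)>\gamma_m-\tau(\theta-g(z))\qquad\forall\, m\in C(n),\ (z,\theta)\in K_n.\tag{10}$$

*Step 3: cut off the point.* For $m\in C(n)$, define an affine function of $z_m=(z,\theta,x_m)$ by

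$$\ell_m(z_m):=\gamma_m-\tau(\theta-g(z))-c_m^\top x_m.$$

If $(z_m,\theta_m)\in K_m$, then $(z,\theta)\in K_n$ and $x_m\in\mathcal X_m(x)$ by (2) and (3). Thus (10) and (1) give

$$\ell_m(z_m)<v_m(x)-c_m^\top x_m\le Q_m(x_m).$$

By the induction hypothesis, for all large $k$ we have $\ell_m<\varphi_m^k$ on $\Theta_m(\varphi^k)$ for every $m\in C(n)$. Hence $\varphi^k$ satisfies (6). Since $n$ is visited infinitely often, we can take such a $k$ with $n_{k+1}=n$. Then (7) gives

$$\varphi_n^{k+1}(\bar z)\ge\frac{\sum_mq_{nm}\gamma_m+\tau\bar\theta}{1+\tau}>\bar\theta.$$

This contradicts $(\bar z,\bar\theta)\in K_n\subseteq\hat\Theta_n(\varphi^{k+1})$, so (8) holds. $\square$

**Proof of Theorem 1.** By validity, $\varphi_1^k$ is a supremum of affine functions that lie below $Q_1$ on $X_1$. Hence $\varphi_1^k\le\operatorname{co}_{X_1}(Q_1)$ on $\operatorname{conv}(X_1)$.

By Lemma 1 (ii), $\operatorname{co}_{X_1}(Q_1)=\max_{i\in I}\ell^i$ for finitely many affine functions $\ell^i$. Let $\delta>0$. Each $\ell^i-\delta$ lies strictly below $Q_1$ on $X_1$. By Proposition 1, for all large $k$ we therefore have $\ell^i-\delta<\varphi_1^k$ on $X_1$ for every $i\in I$. By Lemma 2 (ii), from the next visit to the root onward, $\ell^i-\delta\le\varphi_1^k$ on all of $\operatorname{conv}(X_1)$. Taking the maximum over $i$ yields

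$$\operatorname{co}_{X_1}(Q_1)-\delta\le\varphi_1^k\le\operatorname{co}_{X_1}(Q_1)\quad\text{on }\operatorname{conv}(X_1)$$

for all sufficiently large $k$. $\square$
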